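# THE PRICE OF ε-UNIFORMITY IN FIXED-BUDGET PURE EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed-budget guarantee is $\varepsilon$-uniform if one algorithm, which is not told the target accuracy, satisfies it for every $\varepsilon$. Kim, Kim and Jun (2026) proved such guarantees for the multiple bandit problem and for episodic MDPs. We ask what is lost by withholding $\varepsilon$. For $M$ two-armed bandits, the best guaranteed error exponent drops by a factor of exactly $1+\frac12+\dots+\frac1M$. With unequal reward ranges, the exact factor is a weighted harmonic sum that can approach $M$. For any number of arms we determine the factor up to universal constants. The same sum governs policy identification in a family of MDPs, where the loss can be linear in the number of states.

## 1 INTRODUCTION

One attraction of the fixed-budget setting is that the user need not specify an accuracy. The learner spends a budget $B$ and returns an answer, and the analysis bounds the probability that this answer is more than $\varepsilon$ from optimal, for all $\varepsilon$ together. In a single bandit this convenience appears to be nearly free. Sequential Halving provides it with only logarithmic losses (Zhao et al., 2023), and a logarithm is lost even in exact identification (Carpentier and Locatelli, 2016).

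Kim et al. (2026) carried $\varepsilon$-uniform guarantees to MDPs. Their central tool is the multiple bandit problem, in which $M$ bandits with $K$ arms each share one budget. They showed that Successive Accepts and Rejects (SAR; Bubeck et al., 2013) fails with probability at most about
$$\exp\left(-\frac{B}{128\log(MK)\,G(\varepsilon)}\right)$$
for every $\varepsilon$, where $G(\varepsilon)$ is the sum of inverse squared gaps truncated at $\varepsilon$. For MDPs they gave two different bounds, one for an algorithm that receives $\varepsilon$ and one for an algorithm that does not. This suggests a question that, to our knowledge, has not been studied. *Can an algorithm that is told $\varepsilon$ outperform every $\varepsilon$-uniform algorithm, and by how much?*

It can, and the gap grows with the number of decisions that share the budget.

**Contributions.**

- For two-armed bandits we find the exact price. The best guaranteed exponent is $1/G(\varepsilon)$ when $\varepsilon$ is given and $1/(\Lambda G(\varepsilon))$ when it is not. Here $\Lambda$ is an explicit function of the reward ranges, equal to the $M$-th harmonic number when the ranges agree.
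- For $K$ arms we find both optima up to universal constants. In the setting of Kim et al., the factor $128\log(MK)$ improves to $\log M+O(\log K)$, and the coefficient of $\log M$ is optimal.
- For a family of MDPs indexed by the occupancy measure $w$ of the optimal policy, the price is $\Theta(\Lambda(w))$ for every $w$. It can be linear in the number of states.

## 2 PRELIMINARIES

**Multiple bandit problem.** There are $M\ge2$ bandits with $K\ge2$ arms each. Rewards in bandit $m$ lie in $[0,\sigma_m]$, and the ranges $\sigma_m>0$ are known. Kim et al. take them equal. Unequal ranges model decisions of unequal importance.

For the analysis, label the arms so that $\mu_{m,1}\ge\dots\ge\mu_{m,K}$. Let $\Delta_{m,i}=\mu_{m,1}-\mu_{m,i}$ and $\bar\Delta_{m,i}=\Delta_{m,i\vee2}$. After at most $B$ pulls the learner returns one arm per bandit. It *fails at $\varepsilon$* if some returned arm has gap greater than $\varepsilon$. The complexity of an instance is
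$$G(\varepsilon)=\sum_{m,i}\frac{\sigma_m^2}{(\bar\Delta_{m,i}\vee\varepsilon)^2}.$$

**Guaranteed exponents.** An algorithm, which may depend on $B$, *has constant $L$ at $\varepsilon$* if on every instance
$$\liminf_{B\to\infty}-\frac1B\log\mathbb P(\text{fail at }\varepsilon)\ge\frac1{L\,G(\varepsilon)}.$$
Let $L_{\rm known}$ be the infimum of the $L$ such that, for each $\varepsilon>0$, some algorithm has constant $L$ at $\varepsilon$. Let $L_{\rm unif}$ be the infimum of the $L$ such that one algorithm has constant $L$ at every $\varepsilon>0$. The *price of $\varepsilon$-uniformity* is $L_{\rm unif}/L_{\rm known}$.

**The weighted harmonic sum.** For positive numbers sorted as $u_1\le\dots\le u_n$, define
$$\Lambda(u)=\sum_{i=1}^n\frac{u_i}{u_1+\dots+u_i}.$$
Equal weights give $\operatorname{har}(n):=\sum_{i\le n}1/i$, and rapidly increasing weights give nearly $n$. We write $\Lambda_r$ for the value of $\Lambda$ on the list containing each $\sigma_m^2$ exactly $r$ times.

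## 3 THE PRICE OF ε-UNIFORMITY

Suppose that the gaps of $M$ two-armed bandits lie on widely separated scales, increasing with $m$. At an accuracy just above the $m$-th gap, only bandits $1,\dots,m$ contribute appreciably to $G(\varepsilon)$. To avoid missing a better arm at that accuracy, bandit $m$ needs a share $\sigma_m^2/(\sigma_1^2+\dots+\sigma_m^2)$ of the budget. An $\varepsilon$-uniform learner faces all these demands at once, and they sum to $\Lambda_1$. We first give algorithms and then show that this calculation is exact.

### 3.1 ELIMINATION WITHOUT THE TARGET ACCURACY

Algorithm 1 changes SAR in two ways. It samples in proportion to the squared ranges, and it divides each empirical gap by $1-p_j$, where $p_j$ is the bandit's share of the remaining weight. A bandit is *open* until one of its arms is accepted.

---

**Algorithm 1** **W**eighted **SAR** (WSAR)

**Input:** budget $B$, constant $L$, nonincreasing function $f\ge1$. Set $\tau(v)=(B-MK)f(v)/(Lv)$.

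Start with all arms active. While some bandit is open:

1. For each open $j$, let $k_j$ be its number of active arms. Set $v=\sum_{j\text{ open}}k_j\sigma_j^2$ and $p_j=k_j\sigma_j^2/v$.
2. Bring every active arm of each open $j$ up to $\lceil\sigma_j^2\tau(v)\rceil$ pulls. Let $x_j$ be the largest minus the smallest empirical mean among these arms.
3. Choose an open $m$ maximizing $x_m/(1-p_m)$. If only one bandit is open, choose it.
4. Reject an empirically worst active arm of $m$. If one arm remains in $m$, accept and deactivate it.

---

**Theorem 3.1.** *Let $B>MK$ and $f_K(v)=1+3\min\{1,K\max_j\sigma_j^2/v\}$. Run WSAR with one of the following choices.*

- *(a) For $K=2$: $f=1$ and $L=\Lambda_1$.*
- *(b) For any $K$: $f=f_K$ and $L=4\Lambda_K$.*
- *(c) For any $K$ and equal ranges: $f=f_K$ and $L=\operatorname{har}(MK)+3\operatorname{har}(K)+3$.*

*Then at most $B$ pulls are used, and for every $\varepsilon>0$,*
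$$\mathbb P(\text{fail at }\varepsilon)\le MK\min\left\{2^{MK}\exp\left(-\frac{B-MK}{L\,G(\varepsilon)}\right),\ B\exp\left(-\frac{B-MK}{4L\,G(\varepsilon)}\right)\right\}.$$

The first bound has the better exponent and the second has a polynomial prefactor. Appendix C contains the proof.

### 3.2 USING THE TARGET ACCURACY

When $\varepsilon$ is given, we use an index policy in the style of APT (Locatelli et al., 2016). As in Ouhamma et al. (2021), decisions are taken when the index peaks. A *step* in a bandit pulls each of its active arms once.

---

**Algorithm 2** **R**ecord **B**alancing (RB)

**Input:** a number of steps $N\ge M$, and indices $I_j(n)\ge0$ computed from the first $n$ steps of bandit $j$, with $I_j(0)=0$.

1. Give each bandit one step. Let $N_j$ count the steps of bandit $j$.
2. Give each remaining step to a bandit with the smallest *record* $\max_{n\le N_j}I_j(n)$.
3. Let $t_j$ be the largest $n\le N_j$ attaining the final record of $j$. Rank its arms by their empirical means after $t_j$ steps.

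---

For $K=2$, let $x_j(n)$ be the absolute empirical gap. Take $N=\lfloor B/2\rfloor$ and
$$I_j(n)=\frac{\sqrt n}{\sigma_j}\max\left\{\varepsilon,\frac{x_j(n)}{1-n/N}\right\},\tag{1}$$
and return the top-ranked arms.

For general $K$, run $R=\lceil\log_2K\rceil$ halving rounds with fresh samples (Karnin et al., 2013). In a round with $k$ active arms per bandit, let $x_j(n)$ be the largest empirical mean minus the $(\lceil k/2\rceil+1)$-th largest. Run RB with $N=\lfloor B/(Rk)\rfloor$ and $I_j(n)=\sqrt n\,(\varepsilon\vee x_j(n))/\sigma_j$. Keep the top $\lceil k/2\rceil$ arms of each bandit.

**Theorem 3.2.** *Fix $\varepsilon>0$.*

- *(a) For $K=2$ and $B>7M$, RB with index (1) fails at $\varepsilon$ with probability at most $B^{M+2}\exp\big(-\frac{B-7M}{G(\varepsilon)}\big)$.*
- *(b) For $B>2RMK$, the halving version fails at $\varepsilon$ with probability at most $RMKB\exp\big(-\frac{B-2RMK}{8R\,G(\varepsilon)}\big)$.*

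See Appendix D for the proof.

### 3.3 THE OPTIMAL CONSTANTS

Our main result matches these algorithms with lower bounds, which are proved in Appendix E.

**Theorem 3.3.** *For $K=2$, every $M$, and all ranges $\sigma_1\le\dots\le\sigma_M$,*
$$L_{\rm known}=1,\qquad L_{\rm unif}=\sum_{m=1}^M\frac{\sigma_m^2}{\sigma_1^2+\dots+\sigma_m^2}.$$
*For every $K$,*
$$\max\left\{1,\tfrac12(\operatorname{har}(K)-1)\right\}\le L_{\rm known}\le8\lceil\log_2K\rceil,\qquad\max\left\{\Lambda_1,\tfrac16\Lambda_K\right\}\le L_{\rm unif}\le4\Lambda_K.$$

**Corollary 1.** *With equal ranges, the price of $\varepsilon$-uniformity is exactly $\operatorname{har}(M)$ for $K=2$ and is $\Theta(1+\log M/\log K)$ in general. Moreover,*
$$\operatorname{har}(M)\le L_{\rm unif}\le\operatorname{har}(MK)+3\operatorname{har}(K)+3.$$

**Remark 2.** The two parts of SAR's factor $\log(MK)$ have different causes. The fixed budget forces $\log K$, while $\varepsilon$-uniformity forces $\log M$.

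The separation can also be stated without reference to $G$. Let $K=2$ and $L<\Lambda_1$. For every algorithm that is not given $\varepsilon$, there are an instance and an accuracy at which its exponent is less than $1/L$ times that of RB.

### 3.4 POLICY IDENTIFICATION

In an MDP, mistakes in different states add up, so the results above do not apply directly. We study the following family.

Fix a probability vector $0<w_1\le\dots\le w_M$. An episode has two steps. In the initial state, the action *work* pays $1$ and moves to state $j$ with probability $w_j$. The action *test $j$* pays $0$ and moves to state $j$. Each state $j$ has two actions, with unknown reward laws on $[0,1]$ and gap $\Delta_j$. The learner knows everything except these reward laws.

Every state $j$ can be reached with probability one, so the controllability coefficient $C_h$ of Kim et al. takes its smallest value, $1$. Replacing the first choice by a binary tree gives an equivalent MDP with two actions, $O(M)$ states and horizon $O(\log M)$.

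A policy that chooses *work* and errs exactly on the set $Q$ has simple regret $d(Q)=\sum_{j\in Q}d_j$, where $d_j=w_j\Delta_j$. Define
$$\rho(\varepsilon)=\min\Big\{\sum_jz_j:\ z>0,\ \sum_{j\in Q}\frac{w_j^2}{z_j}\le(\varepsilon\vee d(Q))^2\ \text{ for all }Q\subseteq[M]\Big\}.\tag{2}$$
Up to a factor of $4$, this is the second-step term of the policy-difference complexity (Al-Marjani et al., 2023; Narang et al., 2024) for the policies that choose *work*.

**Theorem 3.4.** *Let $\Lambda=\Lambda(w)$, and let $e(\varepsilon)=\mathbb P(V_0^*-V_0^{\hat\pi}>\varepsilon)$ for the policy $\hat\pi$ returned after at most $B$ episodes.*

- *(a) If $B\ge10M$, there is an algorithm that is given $\varepsilon$ and achieves, on every instance,*
$$e(\varepsilon)\le B^M\exp\left(-\frac B{500\rho(\varepsilon)}\right).$$
- *(b) If $B\ge16\Lambda M$, there is an algorithm that is not given $\varepsilon$ and achieves, on every instance and for all $\varepsilon>0$,*
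$$e(\varepsilon)\le4\Lambda2^M\exp\left(-\frac B{128\Lambda\rho(\varepsilon)}\right).$$
- *(c) For every $B$ and every algorithm not given $\varepsilon$, even one returning a stochastic policy, there are an instance and an accuracy with $4/w_1\le\rho(\varepsilon)\le240/w_1^5$ and*
$$e(\varepsilon)\ge\frac14\exp\left(-\frac{360B}{\Lambda\rho(\varepsilon)}\right).$$

The proof is in Appendix F.

**Remark 3.** The price in this family is therefore $\Theta(\Lambda(w))$. It is $\Theta(\log M)$ for uniform $w$ and $\Theta(M)$ for $w_j\propto2^j$. In the latter case the instances in (c) have $\rho(\varepsilon)\le240\cdot32^M$, so the prefactors are negligible at $B=64^M$ for large $M$. Along these budgets, $\varepsilon$-uniformity costs a factor of $\Omega(\log B)$ in $\log(1/e(\varepsilon))$.

**Remark 4.** The separation persists when $w$ is unknown. Playing *work* for half the budget gives estimates $w_j'\in[w_j,4w_j]$, except with probability $2M\exp(-\lfloor B/2\rfloor w_1/8)$. Substituting $w'$ for $w$ can only overstate the regret. It multiplies $\rho$ by at most $16$ and, by Lemma 5, $\Lambda$ by at most $4$. The proofs of (a) and (b) do not use $\sum_jw_j=1$. On the instances in (c), the additional failure probability is at most $2M\exp(-\Omega(B/\rho(\varepsilon)))$.

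## 4 CONCLUSION

Withholding the target accuracy has a cost once several decisions share a budget, and a weighted harmonic sum measures that cost. Several questions remain. Our constants are exact only for $K=2$. The sharp exponents and the MDP upper bounds have prefactors at least exponential in $M$, so they do not settle the price at moderate confidence. The algorithm in Theorem 3.4(b) enumerates policies. Finally, Theorem 3.4 covers one family of transition kernels, and we do not know the analogue of $\Lambda$ for an arbitrary kernel.

## REFERENCES

- A. Al-Marjani, A. Tirinzoni and E. Kaufmann. Towards instance-optimality in online PAC reinforcement learning. arXiv preprint, 2023.
- K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.
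- S. Bubeck, T. Wang and N. Viswanathan. Multiple identifications in multi-armed bandits. ICML, 2013.
- A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
- R. Degenne. On the existence of a complexity in fixed budget bandit identification. COLT, 2023.
- V. Gabillon, M. Ghavamzadeh, A. Lazaric and S. Bubeck. Multi-bandit best arm identification. NeurIPS, 2011.
- M. Jourdan, R. Degenne and E. Kaufmann. An ε-best-arm identification algorithm for fixed-confidence and beyond. NeurIPS, 2023.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
- J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. NeurIPS, 2020.
- M. Khair and J. Komiyama. Rethinking successive rejects algorithms. arXiv:2610.22051, 2026.
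- Y. Kim, Y. Kim and K.-S. Jun. Instance-dependent fixed-budget pure exploration in reinforcement learning. 2026.
- J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. NeurIPS, 2022.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Y. Li, T. Nguyen and K.-S. Jun. ε-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324, 2026.
- A. Locatelli, M. Gutzeit and A. Carpentier. An optimal algorithm for the thresholding bandit problem. ICML, 2016.
- A. Narang, A. Wagenmaker, L. Ratliff and K. Jamieson. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856, 2024.
- R. Ouhamma, R. Degenne, P. Gaillard and V. Perchet. Online sign identification: minimization of the number of errors in thresholding bandits. NeurIPS, 2021.
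- A. Wagenmaker, M. Simchowitz and K. Jamieson. Beyond no regret: instance-dependent PAC reinforcement learning. COLT, 2022.
- Y. Zhao, C. Stephens, C. Szepesvári and K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. ICML, 2023.

**Notation.** In the appendices, $G=G(\varepsilon)$, $\rho=\rho(\varepsilon)$ and $w(Q)=\sum_{j\in Q}w_j$. Rewards are drawn in advance, as an independent sequence for each arm. The mean of the first $n$ rewards of arm $(j,i)$ is $\hat\mu_{j,i}(n)$.

## A RELATED WORK

**Guarantees for every accuracy.** Zhao et al. (2023) and Jourdan et al. (2023) bound the error at all accuracies in one bandit. Kim et al. (2026) treat MDPs and the multiple bandit problem of Gabillon et al. (2011). Li et al. (2026) treat max-min trees and give a lower bound for exact identification. We know of no earlier lower bound that separates $\varepsilon$-uniform algorithms from algorithms given $\varepsilon$.

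**Optimal fixed-budget exponents.** Our constant $L$ is a worst-case difficulty ratio in the sense of Komiyama et al. (2022) and Degenne (2023). For exact identification in one bandit, Khair and Komiyama (2026) show that a version of Successive Rejects is within a small constant factor of optimal. Balagopalan et al. (2026) convert fixed-confidence best-arm algorithms to the fixed-budget setting with logarithmic loss. Our lower bounds use the change of measure of Carpentier and Locatelli (2016). The new ingredient is to test each alternative at its own accuracy.

**Thresholding bandits.** Two-armed bandits sampled in pairs form a thresholding problem. APT takes a precision as input and avoids a logarithmic loss (Locatelli et al., 2016). Ouhamma et al. (2021) bring its exponent within a factor of $4$ of the non-adaptive oracle, and they also study expected additive losses. RB follows their template with different indices.

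**Instance-dependent PAC RL.** Wagenmaker et al. (2022), Al-Marjani et al. (2023) and Narang et al. (2024) work with a given $(\varepsilon,\delta)$. The algorithm in Theorem 3.4(b) adapts the fixed-budget Peace algorithm of Katz-Samuels et al. (2020). We add its $\varepsilon$-uniform analysis and the bound of $4\Lambda(w)$ on its number of rounds.

## B AUXILIARY LEMMAS

**Lemma 5.** *For positive $u_1,\dots,u_n$ in any order, $\sum_iu_i/(u_1+\dots+u_i)\le\Lambda(u)$.*

*Proof.* Consider adjacent entries $a\le b$, preceded by entries of total $s$. Placing $a$ before $b$ instead of after it changes the sum by
$$\frac{ab}{s+a+b}\left(\frac1{s+a}-\frac1{s+b}\right)\ge0.$$
Sorting by such swaps proves the claim. ∎

A *noise form* is a fixed linear combination $Z=\sum_kc_k(X_k-\mathbb EX_k)$ of rewards. If $X_k\in[0,s_k]$, set $\|Z\|^2=\frac12\sum_kc_k^2s_k^2$. This is a Euclidean norm on the coefficients, and forms from different bandits are orthogonal.

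**Lemma 6.** *For $t>0$, $\mathbb P(Z\ge t)\le\exp(-t^2/\|Z\|^2)$. If $\|Z\|\le1$, then $\mathbb Ee^{Z^2/2}\le\sqrt2$.*

*Proof.* Hoeffding's lemma gives $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\|Z\|^2/4}$. The first claim is the Chernoff bound. The second follows by averaging over a standard normal $\lambda$. ∎

We use the noise forms
$$y_{j,i}(n)=\hat\mu_{j,i}(n)-\hat\mu_{j,1}(n)+\Delta_{j,i},\qquad\|y_{j,i}(n)\|\le\sigma_j/\sqrt n.$$
For $K=2$, write $\Delta_j=\Delta_{j,2}$ and $\xi_j(n)=\sqrt n\,y_{j,2}(n)/\sigma_j$. Then $\|\xi_j(n)\|=1$ and $\langle\xi_j(t),\xi_j(n)\rangle=\sqrt{t/n}$ for $t\le n$. Also,
$$\xi_j(n)\ge\frac{\sqrt n}{\sigma_j}(\Delta_j-x_j(n)),\qquad\xi_j(n)=\frac{\sqrt n}{\sigma_j}(\Delta_j+x_j(n))\ \text{ if }\hat\mu_{j,2}(n)\ge\hat\mu_{j,1}(n).\tag{3}$$

**Lemma 7.** *When RB ends, $I_j(N_j-1)\le I_m(t_m)$ for all $j,m$.*

*Proof.* This is immediate if $N_j=1$. Otherwise $j$ had the smallest record just before its last step, and records never decrease. ∎

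## C ANALYSIS OF WSAR

**Budget.** Call one pass through the loop a *phase*. An arm of bandit $j$ that leaves in a phase of total weight $v$ has at most $1+\sigma_j^2\tau(v)$ pulls. It suffices to show that the sum of $\sigma_j^2f(v)/v$ over all arms is at most $L$.

In case (a), both arms of a bandit leave together. Lemma 5, applied in reverse order of departure, bounds the sum by $\Lambda_1$.

In cases (b) and (c), regard an accepted arm as leaving just after the last rejected arm of its bandit. This increases the sum because $f(v)/v$ is decreasing. Since $f\le4$, Lemma 5 gives the bound $4\Lambda_K$. With equal ranges the enlarged sum is
$$\sum_{k=1}^{MK}\frac{1+3\min\{1,K/k\}}k\le\operatorname{har}(MK)+3\operatorname{har}(K)+3.$$

**The first harmful rejection.** Suppose WSAR fails at $\varepsilon$. Then some phase rejects arm $1$ of a bandit $m$ while an arm with gap greater than $\varepsilon$ is active in $m$. Consider the first such phase. All quantities below refer to it.

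For each open $j$, let $b_j$ be its active arm of largest label and let $D_j=\Delta_{j,b_j}$. At least two arms are active, so every active arm has $\bar\Delta_{j,i}\le D_j$. Hence $G\ge v\sum_jp_j(D_j\vee\varepsilon)^{-2}$, and Jensen's inequality gives
$$\sum_jp_j(D_j\vee\varepsilon)\ge\sqrt{v/G}.\tag{4}$$

Let $U$ be the set of open $j\ne m$ with $D_j>\varepsilon$. Put
$$u=\sum_{j\in U}p_j,\qquad q=\sum_{j\in U}p_j^2,\qquad\gamma=\frac{u-q}{1-p_m},$$
with $\gamma=0$ if $U$ is empty. Since $q\le u\le1-p_m$, we have $0\le\gamma\le1-q$.

By the choice of phase, arm $1$ is active in each $j\in U$, so $D_j\le x_j+y_{j,b_j}$. The selection rule gives $x_j\le x_m(1-p_j)/(1-p_m)$. For open $j\notin U$, we have $D_j\vee\varepsilon\le D_m$. Therefore
$$\sum_jp_j(D_j\vee\varepsilon)\le(1-u)D_m+\gamma x_m+\sum_{j\in U}p_jy_{j,b_j}.\tag{5}$$

**Reduction to one noise form.** Each $y_{j,i}$ in this phase has squared norm at most $1/\tau(v)$.

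If $K=2$, then $D_m+x_m=y_{m,2}$. Both $1-u$ and $\gamma$ are at most $1-q$, so the right side of (5) is at most
$$Z=(1-q)y_{m,2}+\sum_{j\in U}p_jy_{j,2},\qquad\text{where }\ \tau(v)\|Z\|^2\le(1-q)^2+q\le1.$$

For general $K$, let $\ell$ be an empirically best active arm of $m$. Since arm $1$ is empirically worst, $D_m\le y_{m,b_m}$ and $x_m\le y_{m,\ell}$. The right side of (5) is then at most
$$Z=(1-u)y_{m,b_m}+\gamma y_{m,\ell}+\sum_{j\in U}p_jy_{j,b_j}.$$
Here $\gamma=u-q+p_m\gamma\le u-q+p_m$, so
$$\tau(v)\|Z\|^2\le(1-q+p_m)^2+q\le1+3p_m\le f_K(v).$$

In every case, failure implies $Z\ge\sqrt{v/G}$ with $\|Z\|^2\le Lv/(B-MK)$. The form $Z$ and the threshold are determined by the active set, $m$ and $\ell$. There are at most $MK2^{MK}$ choices, and Lemma 6 gives the first bound.

The coefficients of the $y$'s in $Z$ are nonnegative and sum to at most $2$. So some $y_{j,i}(n)$ is at least $\frac12\sqrt{v/G}$ with $n\ge\sigma_j^2\tau(v)$, which implies
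$$\frac{\sqrt n\,y_{j,i}(n)}{\sigma_j}\ge\sqrt{\frac{B-MK}{4LG}}.$$
A union bound over $j$, $i$ and $n\le B$ gives the second bound. This proves Theorem 3.1. ∎

## D ANALYSIS OF RB

### D.1 PROOF OF THEOREM 3.2(a)

Suppose the wrong arm is returned in a bandit $m$ with $\Delta_m>\varepsilon$. Set
$$I=I_m(t_m),\qquad n_m=t_m\vee(N_m-1),\qquad n_j=N_j-1\quad(j\ne m).$$
By Lemma 7, $I_j(n_j)\le I$ for every $j$. We omit bandits with $n_j=0$ from all sums.

Let $p_j=n_j/N<1$ and $\alpha_j=\sqrt{n_j}(\Delta_j\vee\varepsilon)/\sigma_j$. Then $1-M/N\le\sum_jp_j\le1$ and $\sum_jp_j\alpha_j^{-2}\le G/(2N)$. By Hölder's inequality,
$$\Big(\sum_jp_j\alpha_j\Big)^2\ge\frac{(\sum_jp_j)^3}{\sum_jp_j\alpha_j^{-2}}\ge\frac{2N-6M}G\ge\frac{B-7M}G.\tag{6}$$

If $\Delta_j\le\varepsilon$, then $\alpha_j\le I$. If $\Delta_j>\varepsilon$, then (1) and (3) give
$$\alpha_j\le\xi_j(n_j)+(1-p_j)I.\tag{7}$$
Write $p=p_m$, $\alpha=\alpha_m$, $U=\{j\ne m:\Delta_j>\varepsilon\}$ and $q=\sum_{j\in U}p_j^2\le1-p$. Summing over $j\neq m$ gives
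$$\sum_jp_j\alpha_j\le p\alpha+(1-p-q)I+\sum_{j\in U}p_j\xi_j(n_j).\tag{8}$$

We now construct a noise form $Z_m$ from bandit $m$ such that
$$Z_m\ge p\alpha+(1-p-q)I,\qquad\|Z_m\|^2\le1-q.\tag{9}$$

*Case 1: $I=\sqrt{t_m}\,\varepsilon/\sigma_m$.* This term of the index increases with $n$, so $t_m=N_m=n_m$. By (3), $I\le\alpha\le\xi_m(n_m)$. Take $Z_m=(1-q)\xi_m(n_m)$.

Outside Case 1, the record is attained by the second term of (1). With $r=\sqrt{t_m/n_m}$, equation (3) gives
$$\xi_m(t_m)=r\alpha+(1-pr^2)I.\tag{10}$$

*Case 2: $r(1-p-q)\ge p(1-pr^2)$.* Take $Z_m=\lambda\xi_m(t_m)$ with $\lambda=(1-p-q)/(1-pr^2)$. Then $\lambda r\ge p$ and $\lambda\le(1-p-q)/(1-p)\le1-q$, so (9) holds.

*Case 3: $r(1-p-q)<p(1-pr^2)$.* Take $Z_m=\lambda_1\xi_m(t_m)+\lambda_2\xi_m(n_m)$, where
$$\lambda_1=\frac{1-p^2-q}{(1+r)(1-pr)},\qquad\lambda_2=\frac{p(1-pr^2)-r(1-p-q)}{(1+r)(1-pr)}.$$
These coefficients are nonnegative and satisfy
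$$r\lambda_1+\lambda_2=p,\qquad(1-pr^2)\lambda_1-(1-p)\lambda_2=1-p-q.$$
Thus (7) and (10) give the first part of (9). Since $(1-p^2)(1-r^2)\le(1-pr)^2$,
$$\|Z_m\|^2=p^2+(1-r^2)\lambda_1^2\le p^2+(1-p^2-q)\frac{(1-p^2)(1-r^2)}{(1-pr)^2}\le1-q.$$

By (6), (8) and (9), the form $Z=Z_m+\sum_{j\in U}p_j\xi_j(n_j)$ has norm at most $1$ and is at least $\sqrt{(B-7M)/G}$. It is determined by $m,t_m,n_1,\dots,n_M$ and the case. This leaves at most $3MN^{M+1}\le B^{M+2}$ choices, and Lemma 6 completes the proof. ∎

### D.2 PROOF OF THEOREM 3.2(b)

Let $c^2=(B/R-2MK)/(8G)$. Except with probability $RMKBe^{-c^2}$, we have $y_{j,i}(n)<c\sigma_j/\sqrt n$ in every round, for all $j$, $i$ and $n\le B$. Assume this event.

If the algorithm fails, consider the first round in which some bandit $m$ drops arm $1$ and keeps an arm $b$ with gap greater than $\varepsilon$. Let $\ell$ be the top-ranked arm of $m$. Then $\varepsilon<y_{m,b}(t_m)$ and $x_m(t_m)\le y_{m,\ell}(t_m)$. Hence $I_m(t_m)<c$.

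Let $D_j$ be the $(\lceil k/2\rceil+1)$-th smallest gap among the active arms of $j$. At least $k/2$ arms have $\bar\Delta_{j,i}\le D_j$, so
$$G\ge\frac k2\sum_j\frac{\sigma_j^2}{(D_j\vee\varepsilon)^2}.$$
If $D_j>\varepsilon$, then arm $1$ is active in $j$ by the choice of round. One of the empirical top $\lceil k/2\rceil+1$ arms has gap at least $D_j$, so $x_j(n)\ge D_j-c\sigma_j/\sqrt n$. For every $j$, therefore, $\sqrt n(D_j\vee\varepsilon)/\sigma_j\le I_j(n)+c$.

Take $n=N_j-1$ and apply Lemma 7 to obtain
$$k(N-M)<4c^2k\sum_j\frac{\sigma_j^2}{(D_j\vee\varepsilon)^2}\le8c^2G=B/R-2MK.$$
This contradicts $k(N-M)\ge B/R-k-kM$. ∎

## E PROOF OF THEOREM 3.3 AND COROLLARY 1

The upper bounds follow from Theorems 3.1 and 3.2. For the lower bounds we use the following standard argument, in a form close to that of Degenne (2023).

**Lemma 8.** *Let instances $\nu^1,\dots,\nu^T$ differ from $\nu^0$ on pairwise disjoint sets of arms. Suppose each arm's divergence from $\nu^0$ to $\nu^t$ is at most $\kappa_t$. Let $\mathcal E$ be an event with $\mathbb P_0(\mathcal E)\to1$ and $\liminf_B-\frac1B\log\mathbb P_t(\mathcal E)\ge1/(LG_t)$ for all $t\geq 1$. Then $L\ge\sum_t1/(\kappa_tG_t)$.*

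*Proof.* Let $n_t$ be the expected number of pulls of the $t$-th set under $\nu^0$. The chain rule and data processing give
$$\kappa_tn_t\ge\mathrm{KL}(\mathbb P_0,\mathbb P_t)\ge\mathbb P_0(\mathcal E)\log\frac1{\mathbb P_t(\mathcal E)}-\log2.$$
Thus $\liminf_Bn_t/B\ge1/(L\kappa_tG_t)$. Sum over $t$ and use $\sum_tn_t\le B$. ∎

Sort the ranges increasingly and let rewards in bandit $m$ take values in $\{0,\sigma_m\}$. For $t\in[T]$, set
$$a_t=\eta^{2(T-t)+2},\qquad e_t=a_t/\eta,\qquad\varepsilon_t=e_t-a_t.$$
As $\eta\to0$, all these numbers vanish and $a_t\ll\varepsilon_t\sim e_t\ll a_{t+1}$. We apply Lemma 8 for fixed small $\eta$ and then let $\eta\to0$. The divergence between means $\sigma/2+s$ and $\sigma/2+s'$ is $(2+o(1))(s-s')^2/\sigma^2$ as $s,s'\to0$.

Arms keep their labels from $\nu^0$. Let $\mathcal E$ be the event that arm $1$ is returned in every bandit. In both constructions below, the complement of $\mathcal E$ is a failure at $a_1/2$ under $\nu^0$, while $\mathcal E$ is a failure at $\varepsilon_t$ under $\nu^t$. An algorithm with constant $L$ at all accuracies thus satisfies Lemma 8, with $G_t$ the complexity of $\nu^t$ at $\varepsilon_t$.

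**First construction.** Take $T=M$. Under $\nu^0$, the first two arms of bandit $t$ have means $\sigma_t/2$ and $\sigma_t/2-a_t$. Any other arms have mean zero. Under $\nu^t$, change these two means to $\sigma_t/2-e_t/2$ and $\sigma_t/2+e_t/2$.

Later bandits and the arms of mean zero contribute $o(e_t^{-2})$ to $G_t$. Hence
$$\kappa_t=\left(\tfrac12+o(1)\right)\frac{e_t^2}{\sigma_t^2},\qquad G_t\le(2+o(1))\frac{\sigma_1^2+\dots+\sigma_t^2}{e_t^2}.$$
This gives $L_{\rm unif}\ge\Lambda_1$.

**Second construction.** Number the arms $(m,i)$ with $i\ge2$ lexicographically as $t=1,\dots,M(K-1)$. Under $\nu^0$, arm $(m,1)$ has mean $\sigma_m/2$ and arm $t=(m,i)$ has mean $\sigma_m/2-a_t$. Under $\nu^t$, raise arm $t$ to $\sigma_m/2+e_t$.

Every arm after $(m,i)$ has $\bar\Delta\ge a_{t+1}$. With $v_{m,i}=i\sigma_m^2+K\sum_{j<m}\sigma_j^2$, we obtain
$$\kappa_t=(2+o(1))\frac{e_t^2}{\sigma_m^2},\qquad G_t\le(1+o(1))\frac{v_{m,i}}{e_t^2}.$$
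Therefore $L_{\rm unif}\ge\frac12\sum_m\sum_{i\ge2}\sigma_m^2/v_{m,i}$. Now $\Lambda_K=\sum_m\sum_{i\ge1}\sigma_m^2/v_{m,i}$, and each $i=1$ term is at most twice the corresponding $i=2$ term. Hence $L_{\rm unif}\ge\Lambda_K/6$.

**Known accuracy.** Apply either construction to bandit $1$ alone, and give every other bandit $j$ the means $(\sigma_j,0,\dots,0)$. Under $\nu^t$ every $\bar\Delta$ is now at least $e_t$, so the complexity at $a_1/2$ equals the complexity at $\varepsilon_t$. Lemma 8 therefore applies to any algorithm with constant $L$ at the single accuracy $a_1/2$. The two constructions give $L_{\rm known}\ge1$ and $L_{\rm known}\ge\frac12(\operatorname{har}(K)-1)$.

This proves Theorem 3.3. Corollary 1 follows from Theorem 3.1(c) and the identity $\Lambda_r=\operatorname{har}(Mr)$ for equal ranges. ∎

## F PROOF OF THEOREM 3.4

Both algorithms explore with the *test* actions and return a policy that chooses *work*. They therefore face $M$ two-armed bandits with $\sigma_j=1$. Let $z$ attain the minimum in (2). By Cauchy–Schwarz,
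$$w(Q)\le\sqrt\rho\,(\varepsilon\vee d(Q))\qquad\text{for every }Q.\tag{11}$$
Write $F_k=w_1+\dots+w_k$ and $F_0=0$, so that $\Lambda=\sum_kw_k/F_k$.

### F.1 KNOWN ACCURACY

**Lemma 9.** *There is a set $Q^*$ with $w(Q^*)\le2\varepsilon\sqrt\rho$ such that every $j\notin Q^*$ satisfies $\Delta_j\ge\rho^{-1/2}$ and $w_j^2/z_j\le2d_j(d_j\vee\varepsilon)$.*

*Proof.* Let $Q'$ be the set violating the first condition. If it is nonempty, then $\sqrt\rho\,d(Q')<w(Q')$, so (11) gives $w(Q')\le\varepsilon\sqrt\rho$.

Let $Q''$ be the set violating the second condition. The singleton constraints in (2) force $d_j<\varepsilon/2$ on $Q''$. If $d(Q'')>\varepsilon$, some $Q\subseteq Q''$ has $\varepsilon<d(Q)\le2\varepsilon$. Then
$$\sum_{j\in Q}w_j^2/z_j>2\varepsilon d(Q)\ge d(Q)^2,$$
contradicting (2). So $d(Q'')\le\varepsilon$, and (11) gives $w(Q'')\le\varepsilon\sqrt\rho$. Take $Q^*=Q'\cup Q''$. ∎

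Run RB with $N=\lfloor B/2\rfloor\ge5M$ and
$$I_j(n)=\max\left\{nx_j(n)^2,\ \frac{nx_j(n)\varepsilon}{w_j},\ \frac{n^2\varepsilon^2}{Nw_j^2}\right\}.$$
Return the top-ranked action in each state.

Set $c^2=N/(100\rho)$. By Lemma 6, $\mathbb E\max_{n\le N}e^{\xi_j(n)^2/2}\le\sqrt2N$. Independence across states and Markov's inequality show that
$$\sum_j\max_{n\le N}\xi_j(n)^2\le c^2\tag{12}$$
fails with probability at most $(\sqrt2N)^Me^{-c^2/2}\le B^Me^{-B/(500\rho)}$. Assume (12).

**Every record reaches $4c^2$.** Otherwise Lemma 7 gives $I_j(n_j)<4c^2$ for all $j$, where $n_j=N_j-1$. Split the states with $n_j>0$ into three groups.

1. If $j\in Q^*$, then $n_j\le2c\sqrt Nw_j/\varepsilon$. These counts sum to at most $4c\sqrt{N\rho}=0.4N$.
2. If $j\notin Q^*$ and $x_j(n_j)\le\Delta_j/2$, then (3) gives $n_j\le4\rho\,\xi_j(n_j)^2$. These counts sum to at most $0.04N$.
3. For the remaining states, $4c^2>n_jd_j(d_j\vee\varepsilon)/(4w_j^2)\ge n_j/(8z_j)$. These counts sum to at most $32c^2\rho=0.32N$.

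Thus $N-M\le0.76N$, contradicting $N\ge5M$.

**The total loss is at most $\varepsilon$.** Let $j$ be a state where the wrong action is returned, and write $x_j=x_j(t_j)$ and $\xi_j=\xi_j(t_j)$. By (3), $\xi_j=\sqrt{t_j}(\Delta_j+x_j)$, so $t_jx_j^2\le c^2$. Hence the second or third term of $I_j(t_j)$ is at least $4c^2$. These two cases give, respectively,
$$d_j\le\frac{\varepsilon t_jx_j\Delta_j}{4c^2}\le\frac{\varepsilon\xi_j^2}{16c^2},\qquad d_j\le\frac{\varepsilon t_j\Delta_j}{2c\sqrt N}\le\frac{\varepsilon\xi_j}{2c}\sqrt{\frac{t_j}N}.$$
Sum over the wrong states, using (12), Cauchy–Schwarz and $\sum_jt_j\le N$. The regret is at most $\varepsilon/16+\varepsilon/2$, which proves (a). ∎

### F.2 UNKNOWN ACCURACY

Identify the deterministic policies that choose *work* with $\{1,2\}^M$. For a nonempty set $Y$ of them, define $g(Y)\ge0$ by
$$g(Y)^2=\min_\lambda\max_{\pi,\pi'\in Y}\sum_{j:\pi_j\ne\pi_j'}\frac{w_j^2}{\lambda_j},$$
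where $\lambda$ ranges over probability vectors. Start with $Y=\{1,2\}^M$. While $|Y|>1$, perform the following round.

1. With $\lambda$ optimal for $Y$, take $\lceil\lambda_jB/(16\Lambda)\rceil$ fresh samples of each action in state $j$.
2. Rank $Y$ by estimated value, ignoring the states on which all its policies agree.
3. Replace $Y$ by the longest initial segment $Y'$ of this ranking with $g(Y')\le g(Y)/2$.

**There are at most $4\Lambda$ rounds.** Fix a round and write $g=g(Y)$. Let $j$ be the largest state on which the policies of $Y$ disagree. Then $w_j\le g\le F_j$, where the upper bound uses $\lambda_l=w_l/F_j$ for $l\le j$.

Let $i\le j$ be the first index with $F_i\ge g$. Then $F_i<g+w_i\le2g$. The indices $l\le i$ with $F_l>g/2$ have total weight at least $F_i/2$, so they contribute at least $1/2$ to $\Lambda$. Each satisfies $g/2<F_l<2g$. Since $g$ at least halves in every round, an index is counted in at most two rounds. This proves the claim.

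A round uses at most $B/(8\Lambda)+2M\le B/(4\Lambda)$ episodes, so the budget is respected.

**Error probability.** Fix an optimal policy $\pi^*$. Failure at $\varepsilon$ requires a round that discards $\pi^*$ and keeps a policy with regret greater than $\varepsilon$. In that round, let $Y^+$ consist of $Y'$ and the next policy in the ranking. Let $D>\varepsilon$ be the largest regret in $Y^+$.

Two policies can disagree only where one of them disagrees with $\pi^*$. Taking $\lambda=z/\rho$ therefore gives
$$g(Y)^2/4<g(Y^+)^2\le2\rho D^2.$$
So some policy with regret greater than $g(Y)/\sqrt{8\rho}$ is ranked ahead of $\pi^*$.

Conditionally on earlier rounds, the error in each estimated value difference is a noise form of squared norm at most $16\Lambda g(Y)^2/B$. By Lemma 6, this event has probability at most $2^M\exp(-B/(128\Lambda\rho))$. Summing over rounds proves (b). ∎

### F.3 LOWER BOUND

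Every *test* action has value at most $1$, while $V_0^*\ge1+\sum_jd_j$. Hence any policy $\pi$, stochastic or not, has regret at least
$$\sum_jd_j\,\pi(\text{wrong action}\mid j).\tag{13}$$

Set $k_1=M$. While $k_i>0$, let $k_{i+1}$ be the largest $k\ge0$ with $F_k\le F_{k_i}/2$. Define the blocks $Q_i=\{k_{i+1}+1,\dots,k_i\}$ and let $\phi_i=F_{k_i}$. Then $\phi_{i+1}\le\phi_i/2$ and $\phi_i/2\le w(Q_i)\le\phi_i$. Every $l\in Q_i$ has $F_l>\phi_i/2$, so a block contributes at most $2$ to $\Lambda$. There are therefore at least $\Lambda/2$ blocks.

Let $\beta=\sqrt{w_1}/2$ and $\delta_i=\beta\phi_i^2$. In the base instance, each state of $Q_i$ has Bernoulli rewards with means $(1\pm\delta_i)/2$. Each episode visits exactly one block, so some $Q_i$ receives at most $2B/\Lambda$ visits in expectation. Form a second instance by swapping the two actions throughout this block, and set $\varepsilon=\phi_i\delta_i/5$.

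By (13), the regrets of any policy in the two instances sum to at least $w(Q_i)\delta_i>2\varepsilon$. No policy is $\varepsilon$-good in both. Each visit to $Q_i$ contributes divergence $\delta_i\log\frac{1+\delta_i}{1-\delta_i}\le3\delta_i^2$.

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). So one of the two instances has
$$e(\varepsilon)\ge\tfrac14\exp(-6B\delta_i^2/\Lambda).\tag{14}$$

Both instances have the same $\rho$. To bound it, take $z'_j=2w_j\phi_i/\varepsilon^2$ for $j\le k_i$ and $z'_j=2w_j/(\Delta_j\varepsilon)$ for $j>k_i$. This vector is feasible in (2), because $\sum_{j\in Q}w_j^2/z'_j\le\varepsilon^2/2+\varepsilon d(Q)/2$. Consequently,
$$\rho\le\frac{2\phi_i^2}{\varepsilon^2}+\frac2{\beta\varepsilon}\sum_{l<i}\frac1{\phi_l}\le\frac{50}{\delta_i^2}+\frac2{\beta\varepsilon\phi_i}=\frac{60}{\delta_i^2}.$$
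Substituting $\delta_i^2\le60/\rho$ in (14) gives the probability bound in (c).

Finally, (11) with $Q=Q_i$ gives $\rho\ge\delta_i^{-2}$. Since $w_1\le\phi_i\le1$, it follows that $4/w_1\le\rho\le240/w_1^5$. ∎
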